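# Laplacian Eigenspaces, Poisson Kernels and Optimal Neuron Models in Variable Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The horocycle neuron on hyperbolic space is an activation function applied to the logarithm of a Poisson kernel. We study this neuron on every simply connected complete manifold with pinched negative curvature and bounded derivative of curvature. We prove that networks with one hidden layer are universal approximators. With the logistic, Softplus or ELU activation, $N$ neurons approximate $C^k$ functions at the optimal rate $N^{-k/n}$. One hidden layer serves all targets and all $k$, and its directions can be confined to any open subset of the ideal boundary. The main tool is a quantitative injectivity theorem for the Poisson kernel that uses neither symmetry nor analyticity. For large eigenvalues, it also extends Helgason's description of Laplacian eigenspaces to variable curvature.

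## 1 Introduction

Negatively curved spaces are a standard home for hierarchical data (Nickel & Kiela, 2017), and learning on them calls for an intrinsic neuron (Ganea et al., 2018). On the Poincaré ball $\mathbf H^n$, Wang (2021) proposed the horocycle neuron

$$x\mapsto\rho(\lambda\langle x,\omega\rangle_H+b),\qquad \langle x,\omega\rangle_H=\tfrac12\log\frac{1-|x|^2}{|x-\omega|^2},\quad \omega\in S^{n-1}.\tag{1}$$

The motivation was spectral. By a theorem of Helgason, eigenfunctions of the Laplacian are superpositions of the kernels $e^{\lambda\langle x,\omega\rangle_H}$, and eigenfunctions ought to generate all functions. Wang left this as a heuristic and proved universality through the horocycle Radon transform. That paper closes by asking for quantitative results and for more general manifolds.

We address both questions by turning the heuristic into a proof. Throughout, $M$ is a smooth, complete, simply connected Riemannian manifold of dimension $n\ge2$ such that, for some $\kappa\geq 1$,

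$$-\kappa^2\le\sec\le-1,\qquad|\nabla \mathrm{Rm}|\le\kappa.\tag{2}$$

After scaling, this includes the universal cover of every closed negatively curved manifold and every negatively curved homogeneous space. For $s>0$ and a point $\omega$ of the ideal boundary $\partial M$, there is a Poisson kernel $P_s(\cdot,\omega)>0$ with $\Delta P_s=s^2P_s$. We call

$$x\mapsto\rho(\log P_s(x,\omega)+b),\qquad s>0,\ \omega\in\partial M,\ b\in\mathbf R,\tag{3}$$

a *spectral neuron*. On $\mathbf H^n$ it is exactly a neuron (1), with the eigenvalue playing the role of the weight $\lambda$.

The usual tools for (1) are missing on $M$. There need be no isometries, no Fourier inversion formula and no natural smooth structure on $\partial M$. We prove three results without them.

- An injectivity theorem, with Hölder stability, for Poisson kernels whose poles lie in any open subset of $\partial M$ (Theorem 1).
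- Helgason's representation of eigenfunctions for all large eigenvalues (Theorem 2).
- Universal approximation by the neurons (3), at the optimal rate (Theorem 3).

## 2 Related work

**Universal approximation** We use the duality argument of Cybenko (1989). On $\mathbf R^n$, Mhaskar (1996) obtained the rate $N^{-k/n}$, which is optimal when parameters depend continuously on the target (DeVore et al., 1989). Euclidean theorems can be transferred to manifolds through a chart (Kratsios & Papon, 2022). The resulting neurons depend on the chart and do not specialize to (1).

**Hyperbolic deep learning** Sonoda et al. (2022) made Wang's theorem constructive and extended it to noncompact symmetric spaces by the Helgason–Fourier transform. Murari et al. (2026) build layers on Hadamard manifolds from Busemann functions. Universality of shallow Busemann networks is an injectivity problem for the horospherical transform considered by Bonet et al. (2024). Our results do not depend on that problem.

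**Spectral methods** The boundary representation of all eigenfunctions is due to Helgason (1970; 1974) in rank one and to Kashiwara et al. (1978) on general symmetric spaces. Biswas (2018) developed Fourier analysis on negatively curved harmonic manifolds. In variable curvature, Anderson & Schoen (1985) and Ancona (1987) represent *positive* solutions. This does not say whether positive solutions span a dense subspace of the eigenspace.

**Unique continuation** The duality between approximation and unique continuation goes back to Lax (1956); see Rüland & Salo (2019) for a quantitative form. Mazzeo (1991) proved unique continuation at infinity under asymptotic assumptions on the curvature. Vasy & Wunsch (2005) removed those assumptions, excluding eigenfunctions that decay faster than every exponential on pinched manifolds of bounded geometry. We must exclude a much smaller gain: a factor $e^{-r/2}$ over the Green function, in a single cone. Our proof uses a Rellich-type identity, in the tradition of Donnelly (1990), and a frequency function (Garofalo & Lin, 1986). Other borrowed techniques are credited where they occur.

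## 3 Negatively curved spaces

This section fixes the geometry and states the theorem on which the rest depends.

**Metric and boundary** Fix $o\in M$. Let $r=d(o,\cdot)$ and $B_R=\{r<R\}$. We identify $\partial M$ with the unit sphere of $T_oM$, and write $\pi(x)\in\partial M$ for the end of the ray from $o$ through $x$. The comparison theorems give

$$\coth r\le\nabla^2r\le\kappa\coth\kappa r\ \text{ on }(\nabla r)^\perp,\qquad |d\pi|\le\frac1{\sinh r},\qquad \mathrm{Vol}(B_R)\le Ce^{(n-1)\kappa R}.\tag{4}$$

**Poisson kernel** Let $G_s$ be the minimal Green function of $s^2-\Delta$. By Ancona (1987), the limit

$$P_s(x,\omega)=\lim_{y\to\omega}\frac{G_s(x,y)}{G_s(o,y)}$$

exists locally uniformly in $x$ and is continuous in $(x,\omega)$. It is positive and satisfies $\Delta_xP_s=s^2P_s$ and $P_s(o,\omega)=1$. On $\mathbf H^n$ it equals $e^{2\gamma\langle x,\omega\rangle_H}$, where $\gamma>0$ solves $\gamma(\gamma-n+1)=s^2$.

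**Transform of a measure** For a compactly supported signed measure $\mu$ of total variation $\|\mu\|<\infty$, put $G_s\mu(y)=\int G_s(x,y)\,d\mu(x)$ and

$$\hat\mu(s,\omega)=\int P_s(x,\omega)\,d\mu(x)=\lim_{y\to\omega}\frac{G_s\mu(y)}{G_s(o,y)}.\tag{5}$$

On $\mathbf H^n$ this is the Helgason–Fourier transform at an imaginary frequency.

**Injectivity theorem** The following theorem takes the place that injectivity of the horocycle transform has in Wang's argument.

**Theorem 1.** *There is $s_0=s_0(n,\kappa)$ with the following property. Let $\Omega\subset\partial M$ be open and nonempty, and let $R\ge2$. There are $C,\theta>0$ such that, for every $s\ge s_0$ and every signed measure $\mu$ on $\bar B_R$ with $\|\mu\|\le1$,*

$$\sup_{R+1\le r\le R+2}\big(|G_s\mu|+|\nabla G_s\mu|\big)\le e^{Cs}\Big(\sup_{\omega\in\Omega}|\hat\mu(s,\omega)|\Big)^{\theta}.\tag{6}$$

*In particular, if $\hat\mu(s,\cdot)$ vanishes on $\Omega$, then $G_s\mu$ has compact support.*

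The proof is in A.2–A.6 and compares two decay rates. If $\hat\mu(s,\cdot)$ vanishes on $\Omega$, a Bochner argument shows that $G_s\mu$ gains a factor $e^{-r/2}$ in the cone over $\Omega$. The exponent $1/2$ does not depend on $s$. On the other hand, outside a suitable convex set, no nonzero solution has $L^2$ decay rate greater than $s+C/s$. The cone contains the exterior of such a set, and the two rates are incompatible when $s$ is large.

## 4 Learning architectures and eigenfunctions of the Laplacian

### 4.1 Eigenspaces

Let $E_s=\{u\in C^\infty(M):\Delta u=s^2u\}$, with no condition on growth or sign. Helgason's theorem uses linear forms on the analytic functions of the boundary sphere. As a substitute for these functions we take

$$\mathcal A_s=\{\hat\zeta(s,\cdot):\zeta\in C_c^\infty(M)\}\subset C(\partial M),$$

with the quotient topology from $C_c^\infty(M)$. Here $\zeta$ is identified with the measure $\zeta\,d\mathrm{Vol}$.

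**Theorem 2.** *Let $s\ge s_0$, and let $\Omega\subset\partial M$ be open and nonempty.*

1. *The span of $\{P_s(\cdot,\omega):\omega\in\Omega\}$ is dense in $E_s$ for locally uniform convergence.*
2. *A function in $\mathcal A_s$ that vanishes on $\Omega$ vanishes identically.*
3. *Each $P_s(x,\cdot)$ belongs to $\mathcal A_s$. The formula $u(x)=T(P_s(x,\cdot))$ defines a bijection from the continuous linear forms $T$ on $\mathcal A_s$ onto $E_s$.*

This is the dual form of the last assertion of Theorem 1 (A.7).

### 4.2 Neuron models

**Spectral neuron** A change of base point adds a constant to $\log P_s(\cdot,\omega)$, and the bias absorbs it. The family (3) therefore depends only on the metric, and every isometry preserves it.

**Relation to horocycles** Let $\beta_\omega(x)=\lim_{y\to\omega}(d(x,y)-d(o,y))$ be the Busemann function, whose level sets are the horocycles at $\omega$. On a bounded set, the level sets of $\log P_s(\cdot,\omega)$ lie within $O(1/s)$ of horocycles (A.8).

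**Proposition 1.** *For $s\ge s_0$ we have $|\log P_s(x,\omega)+s\beta_\omega(x)|\le C(n,\kappa)\,r(x)$.*

## 5 Representational power

A function is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. We say that a continuous $\rho$ has an *exponential tail* if

$$\rho(t)=c_0+c_1e^t+o(e^t)\quad\text{as }t\to-\infty,\qquad c_1\ne0.$$

Examples are the logistic function, $\tanh(t/2)$, Softplus, ELU and $\exp$.

**Theorem 3.** *Let $\Omega\subset\partial M$ be open and nonempty. Consider the networks*

$$F(x)=\sum_{i=1}^N\alpha_i\,\rho\big(\log P_{s_i}(x,\omega_i)+b_i\big),\qquad \omega_i\in\Omega,\ s_i\ge s_0,\ \alpha_i,b_i\in\mathbf R.\tag{7}$$

1. *Let $\rho$ be a continuous sigmoidal function, ReLU, ELU or Softplus. For every compact $K\subset M$, these networks are dense in $C(K)$, hence in $L^p(K)$ for $1\le p<\infty$.*
2. *Let $\rho$ have an exponential tail, and let $R\ge2$. For every $N$ there are parameters $(s_i,\omega_i,b_i)_{i\le N}$ such that, for all integers $k\ge1$ and all $f\in C^k(\bar B_{R+1})$,*
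$$\inf_{\alpha\in\mathbf R^N}\|f-F\|_{C(\bar B_R)}\le C\,N^{-k/n}\,\|f\|_{C^k(\bar B_{R+1})},\qquad C=C(M,o,\Omega,R,k).$$
3. *This order is optimal. On the unit ball of $C^k(\bar B_{R+1})$, every $N$-dimensional linear space has worst-case error at least $cN^{-k/n}$. So does every method with $N$ real parameters chosen continuously from $f$.*

Here is an outline; the details are in A.9–A.11. Given a frequency $\Lambda$, we take $O(\Lambda)$ values of $s$ in $[\Lambda,2\Lambda]$. For each, $O(\Lambda^{n-1})$ kernels span all kernels with poles in $\Omega$ up to an exponentially small error. Suppose $\mu$ annihilates these $O(\Lambda^n)$ functions. By Theorem 1, each $G_s\mu$ is exponentially small on a shell around $B_R$. A linear combination of these resolvents is a low-pass filter, and a spectral inequality shows that the part of $\mu$ below frequency $\Lambda/4$ is exponentially small. Hence $\int f\,d\mu=O(\Lambda^{-k})$ for $f\in C^k$.

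Taking $\rho=\exp$ gives a uniqueness theorem for the transform (5).

**Corollary 1.** *A compactly supported signed measure is determined by the values of $\hat\mu$ on $[s_0,\infty)\times\Omega$.*

## 6 Conclusion

Defined through the Poisson kernel, the horocycle neuron is universal on every manifold satisfying (2), and it attains the optimal approximation order. Neither property requires symmetry.

The results have limits. Theorems 1 and 2 make no claim for $s<s_0$, and their proofs use the bound on $\nabla\mathrm{Rm}$. For ReLU we prove density but no rate. The rate counts neurons and does not bound the output weights. Finally, on a general manifold $P_s$ has no closed form and would have to be computed numerically.

## References

G. Alessandrini, L. Rondi, E. Rosset, and S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems*, 25, 2009.

A. Ancona. Negatively curved manifolds, elliptic operators, and the Martin boundary. *Ann. of Math.*, 125, 1987.

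M. T. Anderson. The Dirichlet problem at infinity for manifolds of negative curvature. *J. Differential Geom.*, 18, 1983.

M. T. Anderson and R. Schoen. Positive harmonic functions on complete manifolds of negative curvature. *Ann. of Math.*, 121, 1985.

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

K. Biswas. The Fourier transform on negatively curved harmonic manifolds. arXiv:1802.07236, 2018.

C. Bonet, L. Drumetz, and N. Courty. Sliced-Wasserstein distances and flows on Cartan-Hadamard manifolds. arXiv:2403.06560, 2024.

A. Borbély. A note on the Dirichlet problem at infinity for manifolds of negative curvature. *Proc. Amer. Math. Soc.*, 114, 1992.

S. Y. Cheng and S.-T. Yau. Differential equations on Riemannian manifolds and their geometric applications. *Comm. Pure Appl. Math.*, 28, 1975.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 2, 1989.

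R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

H. Donnelly. Negative curvature and embedded eigenvalues. *Math. Z.*, 203, 1990.

O.-E. Ganea, G. Bécigneul, and T. Hofmann. Hyperbolic neural networks. *NeurIPS*, 2018.

N. Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. *Indiana Univ. Math. J.*, 35, 1986.

D. Geller and A. Mayeli. Besov spaces and frames on compact manifolds. *Indiana Univ. Math. J.*, 58, 2009.

S. Helgason. A duality for symmetric spaces with applications to group representations. *Adv. Math.*, 5, 1970.

S. Helgason. Eigenspaces of the Laplacian; integral representations and irreducibility. *J. Funct. Anal.*, 17, 1974.

D. Jerison and G. Lebeau. Nodal sets of sums of eigenfunctions. In *Harmonic Analysis and Partial Differential Equations*, University of Chicago Press, 1999.

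M. Kashiwara, A. Kowata, K. Minemura, K. Okamoto, T. Oshima, and M. Tanaka. Eigenfunctions of invariant differential operators on a symmetric space. *Ann. of Math.*, 107, 1978.

A. Kratsios and L. Papon. Universal approximation theorems for differentiable geometric deep learning. *JMLR*, 23, 2022.

P. D. Lax. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. *Comm. Pure Appl. Math.*, 9, 1956.

P. Li. Harmonic sections of polynomial growth. *Math. Res. Lett.*, 4, 1997.

R. Mazzeo. Unique continuation at infinity and embedded eigenvalues for asymptotically hyperbolic manifolds. *Amer. J. Math.*, 113, 1991.

H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.

D. Murari, M. Ghirardelli, B. Adcock, E. Celledoni, B. Owren, and C.-B. Schönlieb. 1-Lipschitz neural networks on Hadamard manifolds. arXiv:2607.19335, 2026.

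M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

A. Rüland and M. Salo. Quantitative Runge approximation and inverse problems. *Int. Math. Res. Not.*, 2019.

S. Sonoda, I. Ishikawa, and M. Ikeda. Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason-Fourier analysis. *ICML*, 2022.

A. Vasy and J. Wunsch. Absence of super-exponentially decaying eigenfunctions on Riemannian manifolds with pinched negative curvature. *Math. Res. Lett.*, 12, 2005.

M.-X. Wang. Laplacian eigenspaces, horocycles and neuron models on hyperbolic spaces. Preprint, OpenReview, 2021.

## A Appendix

### A.1 Notations and cited results

In A.2–A.5 and A.8, constants depend only on $n$ and $\kappa$ unless a subscript says otherwise. Elsewhere they may also depend on $M,o,\Omega,R$. They never depend on $s$, except for the implied constants in $O(e^{-sr})$ and $O(e^{-st})$. We assume $s\ge s_0\ge n$ and increase $s_0(n,\kappa)$ finitely many times.

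Interior elliptic estimates hold uniformly on $M$, by (2) and harmonic coordinates. We also use weak unique continuation and the following four results. Note that if $\Delta u=s^2u$, then $u(x)\cos(st)$ is harmonic on the product with $\mathbf R$.

**(F1) Gradient estimate** (Cheng & Yau, 1975). If $s\geq1$, $u>0$ and $\Delta u=s^2u$ on $B(x,1/2)$, then $|\nabla\log u|(x)\le Cs$. This is their estimate for $u(x)\cos(st)$ on a ball of radius $1/(2s)$.

**(F2) Propagation of smallness** (see Alessandrini et al., 2009). Let $Z$ be a connected open subset of a smooth Riemannian manifold. Let $Z_0\subset Z$ be open and nonempty, and let $Z_1\subset Z$ be compact. There are $C,\theta>0$ such that every harmonic $h$ on $Z$ with $|h|\le1$ satisfies $\sup_{Z_1}(|h|+|\nabla h|)\le C\|h\|_{L^2(Z_0)}^\theta$.

In (F3) and (F4), $X$ is a closed connected Riemannian manifold, and $\Pi_\Lambda$ is the spectral projection of $-\Delta_X$ on $[0,\Lambda^2]$.

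**(F3) Spectral inequality** (Jerison & Lebeau, 1999). For nonempty open $O\subset X$ there is $C_O\ge1$ such that $\|g\|_{L^2(X)}\le e^{C_O\Lambda}\|g\|_{L^2(O)}$ whenever $\Lambda\ge1$ and $g=\Pi_\Lambda g$.

**(F4) Jackson inequality.** For $f\in C^k(X)$ and $\Lambda>0$ there is $g=\Pi_\Lambda g$ with $\|f-g\|_\infty\le C_k\Lambda^{-k}\|f\|_{C^k}$. This follows from the spectral Littlewood–Paley description of the Besov space $B^k_{\infty,\infty}\supset C^k$ (see Geller & Mayeli, 2009).

### A.2 Convex sets with small exterior

Let $Q\subsetneq M$ be a closed convex domain with smooth boundary and $o\in Q$, and put $\psi=d(\cdot,Q)$. The normal exponential map identifies $[0,\infty)\times\partial Q$ with $\overline{M\setminus Q}$, and $\psi$ is the first coordinate. We call $Q$ *admissible* if, on $M\setminus Q$,

$$\tfrac12\le\nabla^2\psi\le2\kappa\ \text{ on }(\nabla\psi)^\perp,\qquad|\nabla^3\psi|\le C_0.\tag{8}$$

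**Lemma 1.** *The constant $C_0=C_0(n,\kappa)$ can be chosen so that the following hold.*

1. *Every closed ball $\bar B_R$ with $R\geq1$ is admissible.*
2. *For every nonempty open $\Omega\subset\partial M$ and every $R$, there is an admissible $Q\supset B_R$ with $\pi(M\setminus Q)\subset\Omega$.*

Part 2 refines constructions of Anderson (1983) and Borbély (1992). The smoothing is that of Anderson & Schoen (1985).

*Proof.* Let $\psi$ be smooth with $|\nabla\psi|=1$. Put $\nu=\nabla\psi$, $A=\nabla^2\psi$ and $S=\nabla^3\psi$. Differentiate $|\nabla\psi|^2=1$ and commute derivatives. One differentiation gives $A\nu=0$. Two show that the components of $S$ with an entry $\nu$ are $O(1+|A|^2)$. Three give

$$(\nabla_\nu S)(X,Y,Z)=-S(AX,Y,Z)-S(X,AY,Z)-S(X,Y,AZ)+O(1+|A|).$$

The bundle $\nu^\perp$ is parallel along $\nu$ and invariant under $A$. So if $A\ge a$ on $\nu^\perp$, the restriction $S^\top$ of $S$ to $\nu^\perp$ satisfies

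$$\partial_\nu|S^\top|\le-3a|S^\top|+C(1+|A|).\tag{9}$$

For $\psi=r$, (4) and (9) give $\partial_r(\sinh^3r\,|S^\top|)\le C\sinh^2r\cosh r$. Since $S=O(r^{-2})$ at $o$, integration gives $|S^\top|\le C$. As $\kappa\coth\kappa\le2\kappa$, part 1 follows. The same bounds hold for the distance to any point.

For part 2, choose a nonzero Lipschitz function $h_0:\partial M\to[0,1]$ with compact support in $\Omega$. Choose a smooth $\chi\ge0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set

$$h(x)=\frac{\int\chi(d(x,y))\,h_0(\pi(y))\,dy}{\int\chi(d(x,y))\,dy}.$$

By (4), the oscillation of $h_0\circ\pi$ on $B(x,2)$ is at most $C_\Omega e^{-r(x)}$ when $r(x)\ge4$. By part 1, $\chi(d(\cdot,y))$ has three bounded derivatives. Subtracting a constant from $h_0$ before differentiating, we get

$$|\nabla^jh|\le C_\Omega e^{-r}\qquad(j=1,2,3,\ r\ge4).$$

Also, $h(x)>0$ implies $\pi(x)\in\Omega$ when $r(x)$ is large.

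For large $L$ let $Q=\{h^2e^r\le e^L\}\supset B_L$. Its complement contains the far part of every ray on which $h_0\circ\pi>0$, and $\pi$ maps this complement into $\Omega$. On $\{h^2e^r\ge e^L\}$ we have $r\ge L$ and $h\ge e^{-r/2}$. Hence $g=r+2\log h$ satisfies there

$$|\nabla^j(g-r)|\le C_\Omega e^{-L/2}\qquad(j=1,2,3).$$

For $L$ large, $\partial Q=\{g=L\}$ is therefore smooth. Its second fundamental form lies between $1/2$ and $2\kappa$, with covariant derivative bounded by $C(n,\kappa)$.

Since $\partial_rg>0$ outside $Q$, the set $Q$ is star-shaped. Being connected and locally convex, it is convex. The Riccati equation $\nabla_\nu A=-A^2-\mathrm{Rm}(\cdot,\nu)\nu$ preserves the bounds $1/2\le A\le2\kappa$ along outward normal rays. On $\partial Q$, the tensor $S^\top$ is the covariant derivative of the second fundamental form. So (9) with $a=1/2$ completes the proof of (8). ∎

### A.3 Decay outside a convex set

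**Lemma 2.** *Let $Q$ be admissible. Let $\Delta u=s^2u$ near $\overline{M\setminus Q}$, with $u,\nabla u,\nabla^2u=O(e^{-sr})$. Put*

$$I(t)=\int_{\psi=t}u^2,\qquad Y(t)=\int_{\psi>t}u^2.$$

*There is $C_1=C_1(n,\kappa)$ such that, for all $t\ge1$,*

$$Y(t)\le I(0)\,e^{-2(s-C_1/s)t},\tag{10}$$

$$Y(1)^5\le I(0)^4\,e^{2(s+C_1/s)t}\,Y(t).\tag{11}$$

*Proof.* **Integrability.** Let $\Sigma_t=\{\psi=t\}$, with $\Sigma_0=\partial Q$. The normal flow increases area, so $\Sigma_t\cap B_R$ has area at most $\mathrm{Vol}(B_{R+1})$. By (4), for large $s$,

$$\int_{\Sigma_t}e^{-sr}\le C.\tag{12}$$

Since $r\ge\psi$, the integrals over $\Sigma_t$ below converge absolutely and are $O(e^{-st})$. The same bounds justify differentiation in $t$ and integration by parts on the complete manifold $\Sigma_t$.

**An energy inequality.** Let $A=\nabla^2\psi$, $H=\operatorname{tr}A$ and $D=\partial_t+H/2$. Then

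$$\frac d{dt}\int_{\Sigma_t}f_1f_2=\int_{\Sigma_t}(f_2Df_1+f_1Df_2).$$

Write $\nabla_\top$ and $\Delta_\top$ for the gradient and Laplacian of $\Sigma_t$. The equation for $u$ becomes

$$D^2u=-\Delta_\top u+(s^2+q)u,\qquad q=\tfrac12\partial_tH+\tfrac14H^2.$$

We have $\partial_tH=-|A|^2-\mathrm{Ric}(\partial_t,\partial_t)$. So (2), (8) and the Riccati equation give $|q|+|\partial_tq|+|\nabla H|\le C_2$. Set $\sigma=\sqrt{s^2-C_2}$. With all integrals taken over $\Sigma_t$, define

$$J=\int(Du)^2,\qquad W=\int|\nabla_\top u|^2,\qquad \mathcal E=W+\int(s^2+q)u^2-J.$$

Then $I'=2\int uDu$ and

$$\tfrac12I''=J+W+\int(s^2+q)u^2=2J+\mathcal E.\tag{13}$$

Next,

$$W'=\int\Big(-2A(\nabla_\top u,\nabla_\top u)+2\langle\nabla_\top u,\nabla_\top Du\rangle-u\langle\nabla_\top u,\nabla_\top H\rangle\Big),$$

$$J'=2\int\Big(\langle\nabla_\top u,\nabla_\top Du\rangle+(s^2+q)uDu\Big).$$

Using $A\ge1/2$ on $\Sigma_t$, we obtain

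$$\mathcal E'=\int\Big(-2A(\nabla_\top u,\nabla_\top u)-u\langle\nabla_\top u,\nabla_\top H\rangle+u^2\partial_tq\Big)\le-\tfrac12W+CI.$$

Since $W\ge \mathcal E+J-\sigma^2I-2C_2I$, this gives

$$\mathcal E'+\tfrac12\mathcal E\le-\tfrac12(J-\sigma^2I)+C_3I.\tag{14}$$

**The upper bound.** By (13) and Cauchy–Schwarz, $I''\ge2(J+\sigma^2I)\ge2\sigma|I'|$. So $I'+2\sigma I$ is nondecreasing. It tends to $0$, whence

$$I'\le-2\sigma I,\qquad Y\le I/(2\sigma).\tag{15}$$

As $\sigma\ge s-C_2/s$, this proves (10).

**The lower bound.** If $I(t)=0$ for some $t$, then $u=0$ on $\{\psi\ge t\}$ by (15). Every component of $M\setminus Q$ meets $\{\psi>t\}$, so $u=0$ outside $Q$ and (11) is trivial. Otherwise define two frequencies

$$a=-\frac{I'}{2I},\qquad \bar a=-\frac{Y'}{2Y}=\frac I{2Y}.$$

Both are at least $\sigma$. Cauchy–Schwarz gives $J\ge a^2I$, so (13) implies

$$a'=2a^2-\frac{2J+\mathcal E}{I}\le-\frac{\mathcal E}I.\tag{16}$$

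Multiply (14) by $e^{t/2}$ and integrate from $t$ to $\infty$. Using $J-\sigma^2I\ge(a^2-\sigma^2)I\ge0$, (15) and $2\sigma-1/2\ge s$, we get

$$\mathcal E(t)\ge\frac12\int_t^\infty(a^2-\sigma^2)I-\frac{C_3}sI(t).$$

Now $I(t)/2=\int_t^\infty aI$, so Cauchy–Schwarz gives $\int_t^\infty a^2I\ge\bar a(t)^2Y(t)$. Therefore

$$\mathcal E\ge\tfrac12(\bar a^2-\sigma^2)Y-\frac{C_3}sI\ge\Big(\frac{\bar a-\sigma}4-\frac{C_3}s\Big)I.$$

Together with (16), this says $2\bar a\le-8a'+2\sigma+8C_3/s$.

By the mean value theorem there is $t_0\in(0,1)$ with $2a(t_0)=\log(I(0)/I(1))$. Integrating from $t_0$ to $t$ and using $a(t)\ge0$ gives

$$\log\frac{Y(t_0)}{Y(t)}\le4\log\frac{I(0)}{I(1)}+\Big(2s+\frac{8C_3}s\Big)t.$$

Both $Y(t_0)$ and $I(1)$ are at least $Y(1)$, and (11) follows. ∎

### A.4 A reference solution

**Lemma 3.** *There is a positive function $U=e^{-sr+\varphi}$, continuous on $\{r\ge1\}$, with $\Delta U=s^2U$ on $\{r>1\}$ and*

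$$-C(r-1)\le\varphi\le0,\qquad|\nabla\varphi|\le C,\qquad|\nabla^2\varphi|\le s/10\ \text{ on }\{r\ge2\}.$$

*Proof.* Let $c=2\kappa(n-1)$, so that $0<\Delta r\le c$ for $r\ge1$. Take $s>c$. For $L>3$ and $\tau\in[0,1]$, solve on $\{1\le r\le L\}$ the linear problem

$$\Delta U=\big(s^2-(1-\tau)s\Delta r\big)U,\qquad U|_{r=1}=e^{-s},\qquad(\partial_rU+sU)|_{r=L}=0.$$

The potential is positive. So the solution exists, is unique and smooth, and depends continuously on $\tau$ in $C^1$. At $\tau=0$ it is $e^{-sr}$.

For every $\tau$, the function $e^{-sr}$ is a supersolution and $e^{-sr-c(r-1)}$ is a subsolution. Thus $U=e^{-sr+\varphi}$ with $-c(r-1)\le\varphi\le0$, and

$$\Delta\varphi-2s\varphi_r+|\nabla\varphi|^2=\tau s\Delta r,\qquad\varphi_r|_{r=L}=0.\tag{17}$$

**Gradient.** Let $w=|\nabla\varphi|^2$. We claim that $\max w\le s$ implies $\max w\le C_4$, where $C_4=C_4(n,\kappa)$.

On $\{r=1\}$ the barriers give $w\le c^2$. Everywhere,

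$$\langle\nabla\varphi,\nabla\varphi_r\rangle=\tfrac12w_r+\nabla^2r(\nabla\varphi,\nabla\varphi).\tag{18}$$

On $\{r=L\}$ the vector $\nabla\varphi$ is tangential and $\varphi_r=0$, so (18) gives $w_r\le-2w$. A positive maximum of $w$ cannot occur there.

At an interior maximum, Bochner's formula, (17), (18) and the bound $|\nabla\Delta r|\le C$ from Lemma 1 give

$$0\ge\tfrac12\Delta w\ge|\nabla^2\varphi|^2-Cw+2s(w-\varphi_r^2)-Cs\sqrt w.$$

If $w\le s$, then $|\Delta\varphi-2s\varphi_r|\le Cs$ by (17). As $s\ge n$,

$$|\nabla^2\varphi|^2\ge(\Delta\varphi)^2/s\ge2s\varphi_r^2-Cs.$$

Hence $2w\le C+C\sqrt w$, which proves the claim.

Take $s>C_4$. Since $w=0$ at $\tau=0$, continuity in $\tau$ gives $w\le C_4$ at $\tau=1$. Let $L\to\infty$ along a subsequence. The limit satisfies $\Delta U=s^2U$ and the first two bounds.

**Hessian.** Suppose no $s_0(n,\kappa)$ gives the third bound. Then there are manifolds $(M_j,g_j)$ satisfying (2), numbers $s_j\to\infty$ and points $x_j$ with $r(x_j)\ge2$ and $|\nabla^2\varphi_j|(x_j)>s_j/10$.

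Use the metrics $\tilde g_j=s_j^2g_j$. In harmonic coordinates centered at $x_j$, they converge in $C^{1,\alpha}_{\rm loc}$ to the Euclidean metric on $\mathbf R^n$. The functions $\Phi_j=s_j(\varphi_j-\varphi_j(x_j))$ satisfy $|\tilde\nabla\Phi_j|\le C$ and $|\tilde\nabla^2\Phi_j|(x_j)>1/10$. By (17),

$$\tilde\Delta\Phi_j-2\langle e_j,\tilde\nabla\Phi_j\rangle=\Delta_{g_j}r-|\tilde\nabla\Phi_j|^2/s_j,\qquad e_j=\tilde\nabla(s_jr).$$

The unit fields $e_j$ and the bounded functions $\Delta_{g_j}r$ have $\tilde g_j$-derivatives $O(1/s_j)$. The $W^{2,p}$ and Schauder estimates therefore give a subsequence converging in $C^2_{\rm loc}$.

After a rotation, the limit $\Phi$ is Lipschitz on $\mathbf R^n$, the function $\Delta\Phi-2\partial_1\Phi$ is constant, and $\nabla^2\Phi(0)\ne0$. Each $\partial_i\Phi$ is bounded and annihilated by $\Delta-2\partial_1$. Its Fourier transform is supported where $|\xi|^2+2i\xi_1=0$, that is, at $\xi=0$. So $\partial_i\Phi$ is a bounded polynomial, hence constant. This contradicts $\nabla^2\Phi(0)\neq0$. ∎

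### A.5 Ratios converge at a uniform rate

**Lemma 4.** *Let $R\ge2$. Suppose $\Delta u=s^2u$ and $|u|\le U$ on $\{r>R\}$. Then $v=u/U$ satisfies*

$$|\nabla v|\le Cs\,e^{-(r-R)/2}\qquad\text{on }\{r\ge R+1\}.$$

*Proof.* Apply (F1) to $u+2U$ and to $U$. This gives $p:=|\nabla v|^2\le Cs^2$ on $\{r\ge R+1\}$.

We have $\mathcal Lv=0$ for $\mathcal L=\Delta+2\langle\nabla\log U,\nabla\,\cdot\,\rangle$. Bochner's formula with drift (Bakry & Émery, 1985) reads

$$\tfrac12\mathcal Lp=|\nabla^2v|^2+\big(\mathrm{Ric}+2s\nabla^2r-2\nabla^2\varphi\big)(\nabla v,\nabla v).$$

The term $2s\nabla^2r$ contributes at least $2s(p-v_r^2)$. The missing radial part comes from the equation $\Delta v=2sv_r-2\langle\nabla\varphi,\nabla v\rangle$, which gives

$$|\nabla^2v|^2\ge(\Delta v)^2/s\ge2sv_r^2-Cp.$$

By Lemma 3, $\frac12\mathcal Lp\ge(2s-s/5-C)p$. So $\mathcal Lp\ge3sp$ for large $s$.

For large $s$ we also have

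$$\mathcal Le^{\pm r}=\big(1\pm(\Delta r-2s+2\varphi_r)\big)e^{\pm r}\le3se^{\pm r}.$$

Since $p$ is bounded, the maximum principle for $\mathcal L-3s$ on large annuli gives $p\le Cs^2e^{-(r-R-1)}+\epsilon e^r$ for every $\epsilon>0$. Let $\epsilon\to0$. ∎

### A.6 Proof of Theorem 1

Let $u=G_s\mu$ and $\eta=\sup_\Omega|\hat\mu(s,\cdot)|$.

**Decay in the cone.** For $x\in\bar B_R$ and $r(y)=R+\frac12$ we have $G_s(x,y)\le G_1(x,y)\le C$ and $U(y)\ge e^{-Cs}$. Apply the maximum principle to the Dirichlet Green functions of an exhaustion of $M$. This gives

$$G_s(x,y)\le\min\{C,\ e^{Cs}U(y)\}\qquad\big(x\in\bar B_R,\ r(y)\ge R+\tfrac12\big).\tag{19}$$

Thus $v=u/U$ satisfies $|v|\le e^{Cs}$ there. By (5), and by (19) with $x=o$, we have $\limsup|v|\le e^{Cs}\eta$ along every ray from $o$ that ends in $\Omega$. Integrating Lemma 4 along these rays gives

$$|u|\le e^{Cs}(\eta+e^{-r/2})\,U\qquad\text{on }\pi^{-1}(\Omega)\cap\{r\ge R+2\}.\tag{20}$$

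By interior estimates, $u$, $U$ and their first two derivatives are $O(e^{-sr})$. So Lemma 2 applies to both functions. For $U$ and the set $\bar B_2$, (10) gives

$$\int_{r>t+2}U^2\le Ce^{-2(s-C_1/s)t}\qquad(t\geq1).\tag{21}$$

**Comparison of the two rates.** By Lemma 1, choose an admissible $Q\supset B_{R+3}$ with $\pi(M\setminus Q)\subset\Omega$. Let $I,Y$ be the quantities of Lemma 2 for $u$ and $Q$. By (12) and (19), $I(0)\le e^{Cs}$. Outside $Q$ we have $r\ge\psi+2$, so (20) and (21) give

$$Y(t)\le e^{Cs}(\eta+e^{-t/2})^2e^{-2(s-C_1/s)t}.$$

Take $s_0\ge8C_1$. This condition involves only $n$ and $\kappa$. Then (11) yields

$$Y(1)^5\le e^{Cs}e^{t/2}(\eta+e^{-t/2})^2\qquad(t\ge1).$$

If $0<\eta\le e^{-1/2}$, choose $t=2\log(1/\eta)$. If $\eta=0$, let $t\to\infty$. If $\eta>e^{-1/2}$, use $Y(1)\le I(0)$. In each case

$$\int_{\psi>1}u^2\le e^{Cs}\eta^{1/5}.$$

**Return to the shell.** The function $u(x)\cos(st)$ is harmonic on the connected set $Z=\{r>R+\frac12\}\times(-1,1)$. By (19) it is bounded independently of $s$. Apply (F2) with

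$$Z_0=\{\psi>1\}\times(-1,1),\qquad Z_1=\{R+1\le r\le R+2\}\times\{0\}.$$

These sets do not depend on $s$, so (6) follows. If $\eta=0$, unique continuation gives $u=0$ on $\{r>R\}$. ∎

### A.7 Proof of Theorem 2

Suppose a compactly supported measure $\mu$ annihilates $P_s(\cdot,\omega)$ for all $\omega\in\Omega$. By Theorem 1, $G_s\mu$ has compact support. Hence $\mu=(s^2-\Delta)G_s\mu$ annihilates $E_s$. The Hahn–Banach theorem in $C(M)$ gives part 1. Since every $P_s(\cdot,\omega)$ lies in $E_s$, part 2 follows as well.

The same argument shows that the kernel of $\zeta\mapsto\hat\zeta(s,\cdot)$ on $C_c^\infty(M)$ is exactly $(s^2-\Delta)C_c^\infty(M)$. So the relation $T(\hat\zeta(s,\cdot))=\int u\zeta$ is a bijection between continuous forms $T$ on $\mathcal A_s$ and distributions $u$ with $\Delta u=s^2u$. By elliptic regularity, these distributions are the elements of $E_s$.

Given $x$, choose $\chi\in C_c^\infty(M)$ equal to $1$ near $x$. Then

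$$\zeta_x=\delta_x-(s^2-\Delta)\big(\chi G_s(x,\cdot)\big)$$

lies in $C_c^\infty(M)$, and $\int u\zeta_x=u(x)$ for all $u\in E_s$. Thus $\hat\zeta_x(s,\cdot)=P_s(x,\cdot)$ and $T(P_s(x,\cdot))=u(x)$. ∎

### A.8 Proof of Proposition 1

Let $U_y$ be the function of Lemma 3 with base point $y$, and let $v=G_s(\cdot,y)/U_y$. Let $m$ be the maximum of $v$ on the unit sphere about $y$. By (F1) on that sphere and the maximum principle outside it, $e^{-Cs}m\le v\le m$ on $\{d(\cdot,y)\ge1\}$.

Lemma 4 then shows that $\nabla\log v\to0$ locally uniformly as $y\to\omega$. By Lemma 3,

$$\big|\nabla\big(\log G_s(\cdot,y)+s\,d(\cdot,y)\big)\big|\le C+o(1).$$

Integrate along the geodesic from $o$ to $x$ and let $y\to\omega$. ∎

### A.9 Few directions suffice

**Lemma 5.** *Let $\ell\ge s\ge s_0$. There are $\omega_1,\dots,\omega_d\in\Omega$, with $d\le C\ell^{n-1}$, such that every $P_s(\cdot,\omega)$ with $\omega\in\Omega$ lies within $Ce^{-\ell}$ of $\operatorname{span}_iP_s(\cdot,\omega_i)$ in $C(\bar B_R)$.*

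The trace and determinant argument is that of Li (1997).

*Proof.* Keep selecting $\omega_i\in\Omega$ as long as the new kernel has $L^2(B_{R+1})$-distance more than $e^{-\ell}$ from the span of the earlier ones. Suppose $d$ kernels have been selected. Let $V$ be their span, and let $\Gamma(t)$ be their Gram determinant in $L^2(B_t)$.

By construction, $\Gamma(R+1)\ge e^{-2\ell d}$. By (F1), $P_s\le e^{Csr}$, so Hadamard's inequality gives $\Gamma(R+2)\le e^{Csd}$.

Let $R+1\le t<t+\epsilon\le R+2$, and let $u_1,\dots,u_d$ be a basis of $V$ that is orthonormal in $L^2(B_{t+\epsilon})$. For $u\in V$ the function $u^2$ is subharmonic. The mean value inequality therefore gives, with $C$ independent of $s$,

$$\sum_iu_i(x)^2=\sup\big\{u(x)^2:u\in V,\ \|u\|_{L^2(B_{t+\epsilon})}=1\big\}\le C\,(t+\epsilon-r(x))^{-n}.$$

Integrating over $B_t$ shows that the Gram matrix of the $u_i$ in $L^2(B_t)$ has trace at most $C\epsilon^{1-n}$. By the inequality of arithmetic and geometric means,

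$$\Gamma(t)/\Gamma(t+\epsilon)\le(C\epsilon^{1-n}/d)^d.$$

Take $\epsilon=1/j$ with $j=\lceil\ell\rceil$, and multiply $j$ such inequalities:

$$e^{-C\ell d}\le\Gamma(R+1)/\Gamma(R+2)\le(Cj^{n-1}/d)^{jd}.$$

Hence $d\le C\ell^{n-1}$, and the selection stops. At that point every kernel with pole in $\Omega$ is within $e^{-\ell}$ of $V$ in $L^2(B_{R+1})$. The mean value inequality turns this into the uniform bound on $\bar B_R$. ∎

### A.10 Approximation by Poisson kernels

**Lemma 6.** *For every $\Lambda\ge s_0$ there is a space $V_\Lambda$, spanned by at most $C\Lambda^n$ kernels $P_s(\cdot,\omega)$ with $s\in[\Lambda,2\Lambda]$ and $\omega\in\Omega$, such that*

$$\operatorname{dist}_{C(\bar B_R)}(f,V_\Lambda)\le C_k\Lambda^{-k}\|f\|_{C^k(\bar B_{R+1})}$$

*for all $k\ge1$ and all $f\in C^k(\bar B_{R+1})$.*

*Proof.* **The space.** Fix a closed connected Riemannian $n$-manifold $X$ that contains an isometric copy of $B_{R+3}$. Let $O=X\setminus\bar B_{R+2}$, and let $C_O$ be as in (F3). Put

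$$m=\lceil16C_O\Lambda\rceil,\qquad s_j^2=\Lambda^2(1+j/m)\quad(1\le j\le m),\qquad\ell=Lm.$$

The constant $L\ge1$ is chosen below, independently of $\Lambda$. Apply Lemma 5 to each $s_j$, and let $V_\Lambda$ be the span of all the selected kernels. Their number is at most $Cm\ell^{n-1}\le C\Lambda^n$.

Let $\mu$ be a measure on $\bar B_R$ with $\|\mu\|\le1$ that annihilates $V_\Lambda$. We will prove

$$\|\Pi_{\Lambda/4}\,\mu\|_{L^2(X)}\le Ce^{-\Lambda}.\tag{22}$$

**The resolvents are small on $O$.** Lemma 5 gives $|\hat\mu(s_j,\cdot)|\le Ce^{-\ell}$ on $\Omega$. Let $\chi\in C_c^\infty(B_{R+2})$ equal $1$ on $B_{R+1}$. On $X$,

$$(s_j^2-\Delta_X)^{-1}\mu=\chi\,G_{s_j}\mu+(s_j^2-\Delta_X)^{-1}[\Delta,\chi]\,G_{s_j}\mu.$$

The first term vanishes on $O$. The commutator is a first-order operator supported in the shell of (6). So Theorem 1 gives

$$\|(s_j^2-\Delta_X)^{-1}\mu\|_{L^2(O)}\le e^{C\Lambda-\theta\ell}.\tag{23}$$

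**A low-pass filter.** Define $\Phi$ and its partial fraction coefficients $c_j$ by

$$\Phi(\lambda)=\prod_{j=1}^m\frac{s_j^2}{\lambda+s_j^2}=\sum_{j=1}^m\frac{c_j}{\lambda+s_j^2}.$$

Then

$$\sum_j|c_j|\le\sum_j\frac{(2\Lambda^2)^m}{(\Lambda^2/m)^{m-1}(j-1)!\,(m-j)!}\le\Lambda^2(4e)^m.$$

Let $w=\Phi(-\Delta_X)\mu$. By (23), we can fix $L$ so large that $\|w\|_{L^2(O)}\le e^{-m}$ for all $\Lambda\ge s_0$.

For $\lambda\ge\Lambda^2$, each factor of $\Phi$ is at most $2/3$ and also at most $2\Lambda^2/(1+\lambda)$. Since $m\ge n$,

$$(1+\lambda)^n\Phi(\lambda)\le(2\Lambda^2)^n(2/3)^{m-n}\le Ce^{-3m/8},$$

where we used $\log(3/2)>3/8$. Sobolev embedding gives $\|(1-\Delta_X)^{-n}\mu\|_{L^2}\le C$. Hence $\|w-\Pi_\Lambda w\|_{L^2(X)}\le Ce^{-3m/8}$. By (F3),

$$\|\Pi_\Lambda w\|_{L^2(X)}\le e^{m/16}\big(e^{-m}+Ce^{-3m/8}\big)\le Ce^{-5m/16}.$$

For $0\le\lambda\le\Lambda^2/16$ we have $\Phi(\lambda)\ge e^{-m/16}$. Thus $\|\Pi_{\Lambda/4}\mu\|_{L^2}\le Ce^{-m/4}$, which implies (22).

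**Duality.** Multiply $f$ by a fixed cutoff that equals $1$ on $\bar B_R$ and is supported in $B_{R+1}$, and regard the product as a function on $X$. Let $g=\Pi_{\Lambda/4}g$ be its approximant from (F4). By (22),

$$\Big|\int f\,d\mu\Big|\le\|f-g\|_{C(\bar B_R)}+\|g\|_{L^2}\|\Pi_{\Lambda/4}\mu\|_{L^2}\le C_k\Lambda^{-k}\|f\|_{C^k(\bar B_{R+1})}.$$

By the Hahn–Banach theorem, the supremum of the left side over all such $\mu$ is the distance from $f$ to $V_\Lambda$. ∎

### A.11 Proof of Theorem 3

**Part 1.** By Lemma 6, the kernels $P_s(\cdot,\omega)$ with $s\ge s_0$ and $\omega\in\Omega$ span a dense subspace of $C(K)$. Each $\log P_s(\cdot,\omega)$ is bounded on $K$. So it suffices to approximate $e^t$ on compact intervals by combinations of translates of $\rho$.

For ReLU, ELU and Softplus, $\rho(t+1)-\rho(t)$ is sigmoidal, a reduction also used by Wang (2021). We may therefore assume that $\rho$ is sigmoidal. Then $g=\rho(\cdot+1)-\rho$ vanishes at infinity, and $g\neq0$ because $\rho$ is not periodic.

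Suppose a nonzero compactly supported measure annihilates all translates of $g$. Its Fourier transform is entire, so the Fourier transform of $g$ has discrete support. Convolve $g$ with a Schwartz function whose transform isolates one point of that support. The result is a nonzero function $q(t)e^{i\xi t}$, with $q$ a polynomial and $\xi$ real, that vanishes at infinity. This is impossible. By the Hahn–Banach theorem, the translates of $g$ span a dense subspace of the continuous functions on every compact interval.

**Part 2.** Bounded values of $N$ are handled by enlarging $C$. For large $N$, choose $\Lambda=cN^{1/n}\ge s_0$ with $c$ so small that $V_\Lambda$ is spanned by at most $N/2$ kernels. From these, select a basis of $V_\Lambda|_{\bar B_R}$. For each basis kernel $P$, the exponential tail gives

$$\frac{\rho(\log P+b+1)-\rho(\log P+b)}{c_1(e-1)e^b}\longrightarrow P\qquad\text{uniformly on }\bar B_R\text{ as }b\to-\infty.$$

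Let $S_b$ be the linear map that sends each basis kernel to the left side. Since $V_\Lambda$ is finite-dimensional, we can fix $b$ with $\|S_bg-g\|_{C(\bar B_R)}\le e^{-\Lambda}\|g\|_{C(\bar B_R)}$ for all $g\in V_\Lambda$. This determines at most $N$ neurons, independently of $f$ and $k$.

Let $g$ be a best approximant to $f$ from $V_\Lambda$. Then $\|g\|_{C(\bar B_R)}\le2\|f\|_{C(\bar B_R)}$. By Lemma 6, the network $F=S_bg$ has error at most $(C_k\Lambda^{-k}+2e^{-\Lambda})\|f\|_{C^k(\bar B_{R+1})}$, as required.

**Part 3.** This is the standard width argument (DeVore et al., 1989). In a chart inside $B_R$, take $N+1$ disjoint bumps of radius comparable to $N^{-1/n}$, with peaks at $x_0,\dots,x_N$. Every $f$ in their span satisfies $\|f\|_{C^k}\le CN^{k/n}\|f\|_\infty$. So for small $c$, the sphere $\|f\|_\infty=\delta:=cN^{-k/n}$ of this span lies in the unit ball of $C^k$.

Given an $N$-dimensional space of functions, some nonzero functional $F\mapsto\sum_ja_jF(x_j)$ annihilates it. Choose $f$ on the sphere with $f(x_j)=\delta\operatorname{sign}a_j$. Its distance from the space is at least $\delta$.

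Given a continuous choice of $N$ parameters, the Borsuk–Ulam theorem provides $f$ on the sphere such that $f$ and $-f$ receive the same parameters. One of the two has error at least $\delta$. ∎
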